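# Approximately Truthful Decomposable Submodular Maximization: Differential Privacy Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Combinatorial Public Projects (CPP) problem, $m$ agents hold monotone submodular valuations with range $[0,1]$, and at most $r$ of $n$ elements are chosen to maximize their sum. Differentially private algorithms approach the factor $1-1/e$ with additive error $O(r\log n/\varepsilon)$. As a by-product, no agent gains more than $\varepsilon$ by lying to them.

We show that this incentive guarantee is nearly the best possible. Consider any constant-factor mechanism that communicates $Q$ bits and limits the gain from lying to $\varepsilon$. It may be randomized, charge arbitrary payments and offer no privacy. Unless $Q$ is polynomially related to the number of feasible sets, its additive error is $\Omega\big(\min\{m,\ r\log(n/r)/(\varepsilon\log Q)\}\big)$. Payments can therefore improve on efficient private algorithms by at most a logarithmic factor.

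## 1 Introduction

A set function is submodular if adding an element to a larger set never helps more than adding it to a smaller one. When many agents share one selected set, as with public facilities or a data summary, their welfare is a sum of such functions. Such a sum is called *decomposable*. Maximizing it under a cardinality constraint is the CPP problem of Papadimitriou et al. [2008].

The summands must be obtained from the agents, who may misreport them. The VCG mechanism removes the incentive to do so, but it requires exact optimization. Papadimitriou et al. showed that efficient deterministic truthful mechanisms lose a factor of nearly $\sqrt n$, whereas the greedy algorithm loses a constant.

Differential Privacy (DP) offers a way around this barrier. McSherry and Talwar [2007] observed that an agent who can barely change the output can barely profit from a lie. Gupta et al. [2010] gave a private greedy algorithm for CPP. Chaturvedi, Nguyễn and Zakynthinou [2020] obtained the factor $1-1/e-\eta$ for all matroids, and Ghazi et al. [2024] did so with pure privacy and additive error $O(r\log n/\varepsilon)$.

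This error is optimal for privacy. As a way of controlling incentives, however, privacy looks wasteful: it suppresses every influence of an agent and makes no use of money. With payments and unlimited resources, neither error nor incentive is necessary. It is thus natural to ask whether an efficient mechanism with payments can do much better than a private algorithm.

### 1.1 Our contributions

We show that it cannot. A mechanism is *$\varepsilon$-truthful* if no misreport raises an agent's expected value minus payment by more than $\varepsilon$. Its *cost* is the expected number of communicated bits and value queries. The agents have unlimited computational power, so demand queries and all other finitely encoded queries are covered. We write $f=\sum_I f_I$ for the welfare.

**Theorem 1.1.** *For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds whenever $0\le\varepsilon\le c$, $m\ge1/c$, $r\le cn$ and $n\le Q\le(n/r)^{cr}$. Suppose that an $\varepsilon$-truthful mechanism of cost $Q$ returns a set $S$ of size at most $r$ with $\mathbb E f(S)\ge\alpha f(\mathrm{OPT})-\kappa$ on every input. Then*
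$$\kappa\ \ge\ c\cdot\min\left\{m,\ \frac{r\log(n/r)}{\varepsilon\log Q}\right\}.$$

An upper bound on $Q$ is needed, because VCG uses only $m\binom nr$ value queries. To interpret the theorem, take $r\le n^{0.99}$ larger than a constant, and take $Q$ polynomial in $n$.

- The error is $\Omega(\min\{m,r/\varepsilon\})$, even for a tiny constant $\alpha$. The private algorithms are therefore optimal $\varepsilon$-truthful mechanisms up to a factor $O(\log n)$. This covers matroid constraints too, since they include cardinality constraints.
- For $m\ge r\log n$, the smallest incentive compatible with a constant factor below $1-1/e$ and a small constant error per agent lies between $\Omega(r/m)$ and $O(r\log n/m)$.
- Exact truthfulness forces error $\Omega(m)$, however many agents there are. In particular, the private and truthful CPP mechanism of Huang and Kannan [2012] has no efficient constant-factor analogue.

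Table 1 summarizes the bounds. We do not close the remaining logarithmic gap, and our constant $c$ decays very quickly with $\alpha$.

| | No payments | Arbitrary payments |
|---|---|---|
| Unrestricted cost | $\Omega(r\log n/\varepsilon)$ [Prop. 5.1] | $0$ [VCG] |
| Polynomial cost, upper bound | $O(r\log n/\varepsilon)$ [Ghazi et al.] | $O(r\log n/\varepsilon)$ [Ghazi et al.] |
| Polynomial cost, lower bound | $\Omega(r\log n/\varepsilon)$ [Prop. 5.1] | $\Omega(r/\varepsilon)$ [**Theorem 1.1**] |

*Table 1: Additive error of $\varepsilon$-truthful mechanisms with a constant factor below $1-1/e$, for $r$ as above and sufficiently many agents.*

### 1.2 Related work

**Truthful submodular maximization.** The communication lower bound of Papadimitriou et al. [2008] rests on a characterization, in the style of Roberts [1979], of deterministic and exactly truthful mechanisms. Dobzinski [2011] proved value-query lower bounds for universally truthful mechanisms. He also did so for truthful-in-expectation mechanisms that must select exactly $r$ elements.

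The closest work is that of Dughmi and Vondrák [2011]. They rule out a factor $n^{-\gamma}$, for some constant $\gamma>0$, for randomized mechanisms that are truthful up to a small multiplicative error. Their ratio is stronger than ours. However, their CPP instance has a single agent, who can be asked only value queries. It becomes trivial if she may name her favorite set, and it gives no bound in terms of the number of agents. For explicit coverage valuations, Dughmi [2011] achieves $1-1/e$ with exact truthfulness, so hard instances must use richer functions.

**Private submodular maximization.** The error lower bound of Gupta et al. [2010] uses the closeness of output distributions on neighboring inputs. Truthfulness implies no such closeness, as VCG shows. Huang and Kannan [2012] make the exponential mechanism exactly truthful by adding payments. For CPP, their implementation enumerates all feasible sets.

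### 1.3 Techniques

We borrow three ideas. The first is that a truthful allocation rule is the gradient of a convex function [Rochet, 1987], so its integral around a closed loop vanishes (see also Archer and Kleinberg [2014]). The second is to amplify the effect of a hidden bonus along nested random sets, as Dughmi and Vondrák do with the symmetry gap of Vondrák [2013]. The third is to encode set disjointness by many almost disjoint bundles [Nisan, 2002; Papadimitriou et al., 2008]. Two obstacles remain.

1. *Truthfulness constrains one agent at a time.* We show that if $m\varepsilon$ is small, then loop integrals nearly vanish even when $m$ agents move together (Section 3). The mechanism is not assumed to be continuous or anonymous, or to depend only on the sum of the reports.
2. *An agent can announce her own bonus.* We hide a common bonus among private decoys. A mechanism could then simply serve one group's decoy. We prove that if a group cannot obtain elements on its own, then the other groups can veto its decoys (Lemma 4.5). This replaces a Roberts-type characterization. It follows from computing one mixed difference in two ways.

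Together these give a hard instance with about $1/\varepsilon$ agents and rank about $\log Q/\log(n/r)$. Many copies of it, competing for one budget, give Theorem 1.1.

## 2 Preliminaries

### 2.1 Submodular functions

A *valuation* is a monotone submodular function $g$ with $g(\emptyset)=0$. Its range is $[0,1]$ unless stated otherwise. Monotonicity and submodularity can be checked on quadruples $S,\ S+u,\ S+u',\ S+u+u'$.

Suppose that $G$ is smooth on $\mathbb R_+^2$, that its first partial derivatives are non-negative, and that all its second partial derivatives are non-positive. Then $S\mapsto G(b|S\cap B|,b|S\cap B'|)$ is monotone and submodular for every $b>0$ and all disjoint $B,B'$.

### 2.2 Mechanisms

A mechanism maps reported valuations to a random set $S$ and to expected payments $p_I$. We assume that the output probabilities and the payments are Borel functions of the reports.

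**Definition 2.1.** A mechanism is *$\varepsilon$-truthful* if for every agent $I$, all valuations $f_I,f_I'$ and all reports $f_{-I}$ of the others,
$$\mathbb E f_I(S(f_I,f_{-I}))-p_I(f_I,f_{-I})\ \ge\ \mathbb E f_I(S(f'_I,f_{-I}))-p_I(f'_I,f_{-I})-\varepsilon .$$

Subtracting $p_I(0,f_{-I})$ from $p_I$ changes no incentives and makes the payments bounded. We may therefore average them over random reports.

The set $S$ is computed from the transcript and public coins of a blackboard protocol. In each step, an agent either writes an arbitrary bit or answers a value query exactly. The mechanism has *cost $Q$* if the expected number of steps is at most $Q$ on every input. Computing the payments is free.

### 2.3 Differential privacy

An algorithm is $(\varepsilon,\delta)$-differentially private if changing one report turns an output event of probability $p$ into one of probability at most $e^\varepsilon p+\delta$. Such an algorithm is $(\varepsilon+\delta)$-truthful with no payments.

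Ghazi et al. [2024, Theorem 1.3] give a polynomial-time $(\varepsilon,0)$-private algorithm for any matroid of rank $r$. For fixed $\eta>0$, it has expected welfare at least $(1-1/e-\eta)f(\mathrm{OPT})-O(r\log n/\varepsilon)$. This gives the upper bounds in Table 1.

### 2.4 Disjointness and tail bounds

**Lemma 2.2** (Bar-Yossef et al. [2004]). *Suppose that $K$ players hold subsets of $[N]$. The subsets are promised either to be pairwise disjoint, or to share one element and be pairwise disjoint otherwise. Distinguishing the two cases with bounded error takes $\Omega(N/K^2)$ bits of randomized blackboard communication.*

For fixed $K$, this also holds for expected communication with public coins, by Markov's inequality and Newman's theorem. We also use the bound $\Pr[X\ge x]\le(e\,\mathbb EX/x)^x$ for a binomial variable $X$.

## 3 Coalitions of Approximately Truthful Agents

In this section we fix an $\varepsilon$-truthful mechanism for $m$ agents, whose valuations have range $[0,4]$, and we put $\xi=m\varepsilon$.

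**Lemma 3.1** (Monotonicity). *Let $g$ be a set function and let $t>0$. Suppose that two valid profiles differ by $t_Ig$ in the report of each agent $I$, where $t_I=0$ or $t_I\ge t$. Then $\mathbb E g(S_{\rm new})\ge\mathbb E g(S_{\rm old})-2\xi/t$.*

*Proof.* Change the reports one at a time. Adding the two incentive constraints between the old and new reports of $I$ shows that this change lowers $t_I\,\mathbb E g(S)$ by at most $2\varepsilon$. ∎

Fix a coalition and the reports outside it. Give each member $I$ a set function $b_I$ and a weight $z_I\ge1$. Let $S(g)$ be the output when each member reports $b_I+z_Ig$, and define the line integral
$$W(g,g')=\int_0^1\mathbb E\big[(g'-g)\big(S(g+s(g'-g))\big)\big]\,ds .$$

**Theorem 3.2.** *There is a universal function $\omega$, with $\omega(\xi)\to0$ as $\xi\to0$, such that the following holds. Let $\|g_1\|_\infty,\|g_2\|_\infty,\|g_3\|_\infty\le4$, and suppose that the reports $b_I+z_Ig$ are valid for all $g$ in the convex hull of $g_1,g_2,g_3$. Then*
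$$|W(g_1,g_2)+W(g_2,g_3)+W(g_3,g_1)|\le\omega(\xi).$$

We prove the theorem first for a coalition whose reports are independently perturbed, and then remove the perturbation. We may assume $0<\xi\le1/4$.

Parametrize the convex hull affinely by a fixed equilateral triangle $\mathcal T\subset\mathbb R^2$, as $g_x=d_0+x_1d_1+x_2d_2$. When each member $I$ reports $b_I+z_Ig_{x^I}$, put $\mu=(\mathbb E d_1(S),\mathbb E d_2(S))$. Then $\|\mu\|=O(1)$.

Divide the incentive constraint of $I$ by $z_I$, and absorb the terms involving $b_I$ and $d_0$ into the payment. This gives bounded functions $\pi_I$ such that, with the other points fixed,
$$\langle\mu(x^I),x^I\rangle-\pi_I(x^I)\ \ge\ \langle\mu(x'),x^I\rangle-\pi_I(x')-\varepsilon\qquad\text{for all }x^I,x'\in\mathcal T.\tag{1}$$
The sum in Theorem 3.2 is the circulation of $\mu^\circ(x)=\mu(x,\dots,x)$ around $\partial\mathcal T$.

### 3.1 Smoothing

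Let $\varphi(s)=\frac{15}{16}(1-s^2)^2$ on $[-1,1]$, and let $\varphi=0$ elsewhere. This is a $C^1$ probability density. On $[-1,1]$ it satisfies
$$\tfrac{15}{16}(1-|s|)^2\le\varphi(s)\le4(1-|s|),\qquad|\varphi'(s)|\le8(1-|s|).\tag{2}$$

**Claim 3.3.** *Let $\Phi$ be convex and Lipschitz, with right derivative $\Phi'$. Let $J$ be bounded and measurable, with $\Phi(s')\ge\Phi(s)+J(s)(s'-s)-\xi$ for all $s,s'\in[-1,1]$. Put $H=\int\varphi\,d\Phi'\ge0$. Then for $0<\tau\le1/2$,*
$$\int_{-1}^1(1-|s|)\,|J-\Phi'|\,ds\le9\tau H+\frac{2\xi}\tau,\qquad\text{and}\qquad H\le-2\int J\varphi'+O(\xi).$$

*Proof.* Put $t=\tau(1-|s|)$. Taking $s'=s\pm t$ gives $\Phi'(s-t)-\xi/t\le J(s)\le\Phi'(s+t)+\xi/t$. Hence
$$|J(s)-\Phi'(s)|\le\Phi'(s+t)-\Phi'(s-t)+\xi/t.$$
If $|y-s|\le t$, then $1-|s|\le2(1-|y|)$. So the points $s$ whose window contains $y$ have measure at most $4\tau(1-|y|)$. By Fubini's theorem, the integral in the claim is at most $8\tau\int_{-1}^1(1-|y|)^2d\Phi'(y)+2\xi/\tau$. This gives the first bound.

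By integration by parts and (2),
$$H=-\int\Phi'\varphi'\le-\int J\varphi'+72\tau H+16\xi/\tau.$$
Taking $\tau=1/144$ gives the second bound. ∎

Fix a small $\sigma>0$, and let $\mathcal T_\sigma$ be obtained by moving each side of $\mathcal T$ inward by $3\sigma$. For $x\in\mathcal T_\sigma$, let $\bar\mu(x)$ be the expectation of $\mu$ when $x^I=x+\sigma u^I$. Here the vectors $u^I$ are independent with density $\varphi(u_1)\varphi(u_2)$. The map $\bar\mu$ is $C^1$.

**Lemma 3.4.** *The circulation of $\bar\mu$ around $\partial\mathcal T_\sigma$ has absolute value $O(\sqrt\xi/\sigma^2)$.*

*Proof.* Fix $x$. For $u\in[-1,1]^2$ define
$$J(u)=\sigma\sum_I\mathbb E[\mu\mid u^I=u],\qquad \Pi(u)=\sum_I\mathbb E[\pi_I-\langle\mu,x\rangle\mid u^I=u].$$
The function $\Phi(u)=\sup_{u'}\{\langle J(u'),u\rangle-\Pi(u')\}$ is convex and Lipschitz. Averaging (1) and summing over the members gives $\Phi(u)\le\langle J(u),u\rangle-\Pi(u)+\xi$. Therefore
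$$\Phi(u')\ge\Phi(u)+\langle J(u),u'-u\rangle-\xi .$$

Differentiating the product density that defines $\bar\mu$ gives
$$\sigma^2\partial_2\bar\mu_1(x)=-\iint J_1\,\varphi(u_1)\varphi'(u_2),\qquad\sigma^2\partial_1\bar\mu_1(x)=-\iint J_1\,\varphi'(u_1)\varphi(u_2).$$
Replacing $J_1$ by $\partial_1\Phi$ turns the first expression into $\Gamma=\iint\Phi\,\varphi'(u_1)\varphi'(u_2)$.

To bound the error, apply Claim 3.3 on each line of fixed $u_2$, with parameter $\tau(1-|u_2|)$. Write $H(u_2)$ for the value of $H$ on that line. By (2) and the two bounds of the claim,
$$|\sigma^2\partial_2\bar\mu_1-\Gamma|\ \le\ O\Big(\tau\int\varphi(u_2)H(u_2)\,du_2+\frac\xi\tau\Big)\ \le\ C_1\tau\sigma^2\partial_1\bar\mu_1+\frac{C_2\xi}{\tau},$$
where $C_1,C_2$ are absolute constants. The same holds with the coordinates exchanged, and with the same $\Gamma$. Thus
$$|\operatorname{curl}\bar\mu|\le C_1\tau\operatorname{div}\bar\mu+\frac{2C_2\xi}{\tau\sigma^2}.$$
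Since $\bar\mu$ is bounded, the divergence theorem gives $\int_{\mathcal T_\sigma}\operatorname{div}\bar\mu=O(1)$. Green's theorem with $\tau=\sqrt\xi$ completes the proof. ∎

### 3.2 Removing the noise

*Proof of Theorem 3.2.* Consider a side of $\mathcal T$ with unit tangent $\mathbf t$ and inward unit normal $\mathbf n$. Put $w=\sqrt\sigma$. Let $x$ lie on this side, at distance at least $8w$ from its ends. In the average defining $\bar\mu(x+3\sigma\mathbf n)$, member $I$ is at a point $x+s_I\mathbf t+t_I\mathbf n$ with $|s_I|\le2\sigma$ and $\sigma\le t_I\le5\sigma$.

First move each member by $(t_I/w)(\mathbf t-w\mathbf n)$, which puts her on the side. Then move each member along $\mathbf t$ to $x+8w\mathbf t$. In both moves all multipliers are at least $w$. Two applications of Lemma 3.1 give
$$\langle\bar\mu(x+3\sigma\mathbf n),\mathbf t\rangle\le\langle\mu^\circ(x+8w\mathbf t),\mathbf t\rangle+O(w+\xi/w).$$
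Using $-\mathbf t$ instead gives the corresponding lower bound in terms of $\mu^\circ(x-8w\mathbf t)$.

Now integrate along the three sides. The shifts and the omitted ends contribute $O(w)$. So the circulations of $\bar\mu$ and $\mu^\circ$ differ by $O(w+\xi/w)$. By Lemma 3.4, the circulation of $\mu^\circ$ is $O(\sqrt\sigma+\xi/\sqrt\sigma+\sqrt\xi/\sigma^2)$. For small $\xi$, take $\sigma=\xi^{1/5}$. ∎

## 4 A Hard Instance for a Small Population

We now divide the agents into $K$ equal groups, and members of a group have the same valuation. We write $\bar f$ for the average valuation. In this section the mechanism may output any subset of the ground set. The next theorem says that a mechanism that spends few elements on low-value inputs must fail on high-value ones.

**Theorem 4.1.** *Let $1/\theta\ge2$ be an integer. There are $\zeta\in(0,1)$ and integers $K,T$ with the following property. For all integers $\ell,q\ge1/\zeta$, there are distributions $\mathcal D_{\rm low}$ and $\mathcal D_{\rm high}$ over $K$-tuples of valuations, with range $[0,4]$ and on $\ell q^{3^T}$ elements, such that:*

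1. *Under $\mathcal D_{\rm low}$, we have $\bar f(S)\le2\theta|S|/\ell$ for all $S$.*
2. *Under $\mathcal D_{\rm high}$, we have $\bar f\le2$ and $\mathbb E\max_{|S|\le\ell}\bar f(S)\ge1/8$.*
3. *Suppose that an $\varepsilon$-truthful mechanism for $m$ agents has $m\varepsilon\le\zeta$, cost $Q\le q^{\zeta\ell}$ and $\mathbb E_{\rm low}|S|\le\zeta\ell$. Then $\mathbb E_{\rm high}\bar f(S)\le14\theta$.*

Throughout the proof $\theta$ is fixed. We write $o(1)$ for a quantity that tends to $0$ as $\zeta\to0$, uniformly over $\ell$, $q$ and the mechanisms in item 3.

### 4.1 The valuations

Put $\rho=\theta^2$, $K=2/\theta$ and $\psi(x)=1-e^{-x}$. Fix a smooth, compactly supported function $\chi:\mathbb R^2\to[0,1]$ such that
$$\chi(x,y)=0\ \text{ unless }x>2y+\rho,\qquad\chi(x,0)=1\ \text{ for }2\rho\le x\le1/\rho.$$
On the support of $\chi$, the quantity $\psi'(x+y)=-\psi''(x+y)$ is bounded away from $0$. So there is $\gamma\in(0,1]$ such that $\psi(x+y)+b\chi(x,y)$ has the derivative signs of Section 2.1 whenever $|b|\le\gamma$. Set
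$$\lambda=\frac\gamma K,\qquad a=\frac{\theta^2\gamma}{4K^3(K+2)^2},\qquad h=2a(K+2)\le\lambda,\qquad T=\Big\lceil\frac1{a\theta}\Big\rceil .$$
All of these depend only on $\theta$.

**The chain.** For $0\le t\le T$, put $k_t=q^{3^{T-t}}$ and $c_t=(1+a)^{t-T}$. Note that $c_0\le\theta$ and $c_T=1$. Let $A_0$ be the ground set. Obtain $A_{t+1}$ by keeping each element of $A_t$ independently with probability $k_{t+1}^{-2}$, so that $\mathbb E|A_t|=k_t\ell$. Define
$$v_t(S)=\psi\big(c_t|S\cap A_t|/\ell\big).$$
For $B\subseteq A_t$, define the *bonus*
$$\beta_{t,B}(S)=\chi\big(c_t|S\cap B|/\ell,\ c_t|S\cap(A_t\setminus B)|/\ell\big)\in[0,1].$$
Then $v_t+b\beta_{t,B}$ is a valuation for $|b|\le\gamma$. Moreover,
$$\beta_{t,B}(S)>0\quad\Longrightarrow\quad|S\cap B|>2|S\cap(A_t\setminus B)|+\rho\ell.\tag{3}$$

**Claim 4.2.** *The valuation $g_t=v_t+a\beta_{t,A_{t+1}}$ satisfies $v_{t+1}\le g_t+2a\rho$.*

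*Proof.* Let $x=c_t|S\cap A_{t+1}|/\ell$. By monotonicity, $g_t(S)\ge g_t(S\cap A_{t+1})=\psi(x)+a\chi(x,0)$. By concavity, $v_{t+1}(S)=\psi((1+a)x)\le\psi(x)+axe^{-x}$. Finally, $xe^{-x}$ is at most $1$ everywhere and at most $2\rho$ outside $[2\rho,1/\rho]$. ∎

**The decoys.** Fix a level $t<T$, and write $v=v_t$ and $A=A_t$. Let $N=\lfloor q^{\rho\ell/10}\rfloor$, and let $\mathcal U$ be a set of $(K+1)N$ indices. Split $\mathcal U$ into one index $*$, sets $X_1,\dots,X_K$ of size $N-1$ each, and a remainder $X_0$.

Given $A$, draw independent copies $B_o$, $o\in\mathcal U$, of the random set $A_{t+1}$, and identify $B_*$ with $A_{t+1}$. Put
$$\beta_*=\beta_{t,B_*},\qquad\beta_j=\sum_{o\in X_j}\beta_{t,B_o}\quad(0\le j\le K).$$
Let $\mathcal E$ be the event that $|B_o\cap B_{o'}|\le\rho\ell/2$ for all $o\ne o'$.

**Claim 4.3.** *We have $\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, every set $S$ has at most one nonzero bonus $\beta_{t,B_o}(S)$. Moreover, $zv+\sum_ob_o\beta_{t,B_o}$ is a valuation whenever $z\ge1/K$ and all $|b_o|\le\lambda$.*

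*Proof.* Each intersection size is binomial with mean $\ell k_tk_{t+1}^{-4}\le\ell/q$. For large $q$, it exceeds $\rho\ell/2$ with probability at most $(2e/(\rho q))^{\rho\ell/2}\le q^{-\rho\ell/4}$. A union bound over pairs proves the first statement.

Suppose that $\beta_{t,B}(S)>0$ and $\beta_{t,B'}(S')>0$, where $B,B'$ have different indices and $|S\triangle S'|\le2$. On $\mathcal E$,
$$|S\cap B|\le\rho\ell/2+|S'\cap(A\setminus B')|+2,$$
and the same holds with the primes exchanged. Adding these two inequalities contradicts (3) when $\rho\ell\ge4$.

So on any quadruple of sets as in Section 2.1, the function agrees with $zv+b_o\beta_{t,B_o}$ for a single index $o$. This is a valuation because $|b_o|\le\gamma z$. ∎

Whenever decoys are involved, we condition on $\mathcal E$. In particular, $0\le\beta_j\le1$.

### 4.2 The distributions

Let $z_1,\dots,z_K$ be independent and uniform on $[1,1+1/K]$. For $-1\le j\le K$, let $P_j$ be the random profile in which group $i\in[K]$ reports
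$$z_iv+2a(j+2)\beta_*+\sum_{l=0}^jb_{il}\beta_l,\qquad\text{where } b_{ii}=h\ \text{ and }\ b_{il}=-\lambda\ \text{ for }l\ne i.$$
Thus $P_{-1}$ contains only the common bonus $\beta_*$. In $P_K$, each group likes its own decoys exactly as much as the common bonus, and dislikes all the others.

For $1\le j\le K$, we also need a family of variants of $P_j$, with parameters
$$z\in[1,1+1/K],\qquad b\in[0,h],\qquad s\in[0,1-1/K],\qquad d\in[0,\lambda].$$
In $P_j(z,b,s,d)$, group $j$ has coefficient $z$ on $v$ and $b$ on $\beta_j$. Every other group $i$ has coefficient $z_i-s$ on $v$ and $-d$ on $\beta_j$. All other coefficients are unchanged, so $P_j=P_j(z_j,h,0,\lambda)$. By Claim 4.3, all these reports are valuations with range in $[0,4]$.

We use three kinds of distributions. Below, $s_0$ is uniform on $[0,1]$.

- In $\mathcal D_{\rm high}$, group $i$ reports $s_0z_iv_T$.
- In the *flat* distribution, group $i$ reports $s_0z_iv_0$.
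- For each level $t<T$ and each $j\in[K]$, the *solo* distribution is $P_j(z_j,h,1-1/K,d)$, with $d$ uniform on $[0,\lambda]$. Here only group $j$ has a substantial value.

Let $\mathcal D_{\rm low}$ be the uniform mixture of the flat distribution and the $TK$ solo distributions.

*Proof of items 1 and 2.* Bonuses vanish on singletons by (3). In a solo profile, the average coefficient of $v$ is at most $4/K=2\theta$. In a flat profile, $s_0z_ic_0\le2\theta$. In both cases $\bar f(\{u\})\le2\theta/\ell$, so item 1 follows by submodularity.

Under $\mathcal D_{\rm high}$, clearly $\bar f\le2$. With probability at least $1/2$ we have $|A_T|\ge\ell$. Any $\ell$ elements of $A_T$ then have average value at least $s_0\psi(1)\ge s_0/2$. This gives item 2. ∎

From now on, fix a mechanism as in item 3. Under each component of $\mathcal D_{\rm low}$,
$$\mathbb E|S|/\ell\le(TK+1)\zeta=o(1).\tag{4}$$

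### 4.3 Incentive analysis

For a random profile $P$, write $x(P)=\mathbb E\beta_*(S)$ and $y_j(P)=\mathbb E\beta_j(S)$, where $S$ is the output on $P$.

**Claim 4.4.** *If $P$ is one of the profiles above and all its coefficients on $\beta_j$ are zero, then $y_j(P)=o(1)$.*

*Proof.* Fix $A$ and $S$, and put $\nu=|S\cap A|$. By (3), a nonzero bonus requires $\nu\ge\rho\ell$ and $|S\cap B|\ge\nu/2$. For a fresh random $B$, this has probability at most $2^\nu(q^{-2})^{\nu/2}\le(2/q)^{\rho\ell}$.

First impose the intersection condition only on the indices outside $X_j$. The profile is then valid, and given $A$, the output is independent of the sets $B_o$ with $o\in X_j$. So $\mathbb E\beta_j(S)\le|\mathcal U|(2/q)^{\rho\ell}=o(1)$. Conditioning on all of $\mathcal E$ at most doubles this. ∎

The next lemma is the key step. Group $j$ receives almost nothing in the solo distribution. We deduce that it cannot obtain its decoys against the objection of the other groups.

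**Lemma 4.5** (Veto). *For $1\le j\le K$, we have $y_j(P_j)\le2hK/\lambda+o(1)$.*

*Proof.* Let $V=\mathbb Ev(S)$ and $y=\mathbb E\beta_j(S)$ on the profile $P_j(z,b,s,d)$, viewed as functions of the four parameters. For a parameter $p$, let $\Delta_p$ denote the value at its upper endpoint minus the value at its lower endpoint.

A rectangle is a union of two triangles. Apply Theorem 3.2 to group $j$ on the $(z,b)$ rectangle, and to the coalition of all other groups on the $(s,d)$ rectangle. Averaging over the remaining randomness gives
$$\int\Delta_bV\,dz=\int\Delta_zy\,db+o(1),\qquad\int\Delta_dV\,ds=\int\Delta_sy\,\mathrm{d}d+o(1).$$
Each identity holds uniformly in the other two parameters.

Apply $\Delta_d$ to the first identity and integrate over $s$. Apply $\Delta_b$ to the second and integrate over $z$. Both left-hand sides become $\iint\Delta_b\Delta_dV\,dz\,ds$. Hence
$$\iint\Delta_b\Delta_sy\ \mathrm{d}d\,dz=\iint\Delta_d\Delta_zy\ db\,ds+o(1)\ \ge\ -2h-o(1),$$
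because $0\le y\le1$ and $b$ ranges over an interval of length $h$. Expanding the left-hand side gives
$$\iint y(z,h,0,d)\ \le\ 2h+\iint y(z,h,1-\tfrac1K,d)+\iint y(z,0,0,d)+o(1),\tag{5}$$
where all three integrals are over $(z,d)$. We treat them in turn.

- The first integral on the right is $\lambda/K$ times the expectation of $\beta_j(S)$ under a solo distribution. By (3), $\beta_j(S)\le|S|/(\rho\ell)$. So this integral is $o(1)$ by (4).
- By Lemma 3.1, $y(z,0,0,d)\le y(z,0,0,0)+\min\{1,2\zeta/d\}$. By Claim 4.4, the second integral on the right is therefore $o(1)$.
- By Lemma 3.1, $y(z,h,0,d)\ge y(z,h,0,\lambda)-\min\{1,2\zeta/(\lambda-d)\}$. So the left-hand side is at least $(\lambda/K)\,y_j(P_j)-o(1)$.

Substituting these bounds in (5) proves the lemma. ∎

**Corollary 4.6.** $x(P_{-1})\le x(P_K)+\theta^2+o(1)$.

*Proof.* We pass from $P_{j-1}$ to $P_j$ in two moves. First, all groups $i\ne j$ add $2a\beta_*-\lambda\beta_j$ to their reports. By Lemma 3.1, the quantity $2ax-\lambda y_j$ drops by at most $o(1)$. Before the move, $y_j=o(1)$ by Claim 4.4, and afterwards $y_j\ge0$. So $x$ drops by at most $o(1)$.

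Second, if $j\ge1$, group $j$ adds $2a\beta_*+h\beta_j$. By Lemma 3.1, $x$ drops by at most $\frac h{2a}y_j(P_j)+o(1)$.

By Lemma 4.5, the total drop is at most $K(K+2)\cdot2hK/\lambda+o(1)=\theta^2+o(1)$. ∎

### 4.4 Communication analysis

**Lemma 4.7.** $x(P_K)=o(1)$.

*Proof.* We build a protocol for the problem of Lemma 2.2. View $\mathcal U$ as $[N]$ together with $K$ private blocks of size $N$. Player $j$ pads her input from her own block to obtain a set $Y_j$ of size exactly $N$.

Using public coins, the players draw the $z_i$, the set $A$ and the sets $B_o$, conditioned on $\mathcal E$. Player $j$ then simulates group $j$, with the valuation
$$z_jv+h\sum_{o\in Y_j}\beta_{t,B_o}-\lambda\sum_{o\notin Y_j}\beta_{t,B_o}.$$
This is valid on every input, by Claim 4.3. A value query takes one bit to simulate, since its answer depends only on whether the unique index with a nonzero bonus, if there is one, lies in $Y_j$.

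Once $S$ is known, the players use $K$ more bits to test whether $S$ has a nonzero bonus whose index lies in every $Y_j$. They accept if it does.

Disjoint inputs are never accepted. On intersecting inputs, the profile is distributed as $P_K$, with the common element in the role of $*$. This holds because the sets $B_o$ are exchangeable and $h=2a(K+2)$. So the players accept with probability at least $x(P_K)$.

Repeating the protocol $O(1/x(P_K))$ times solves the problem. Lemma 2.2 now gives $x(P_K)=O_K((Q+K)/N)$. This is $o(1)$, since $Q\le q^{\zeta\ell}$. ∎

### 4.5 Utility analysis

*Proof of item 3 of Theorem 4.1.* Fix the chain and the $z_i$. Let $W$ be the line integral of Section 3 for the coalition of all agents, where group $i$ reports $z_ig$. Put $U(g)=W(0,g)$. By Theorem 3.2,
$$U(v_{t+1})-U(v_t)=W(v_t,g_t)+W(g_t,v_{t+1})+o(1).$$
By Claim 4.2, $W(g_t,v_{t+1})\le2a\rho$.

Along the segment from $v_t$ to $g_t$, group $i$ reports $z_iv_t+sz_ia\beta_*$ with $s\in[0,1]$. Raising every coefficient of $\beta_*$ to $2a$ increases each of them by at least $a/2$, and it produces $P_{-1}$. By Lemma 3.1, Corollary 4.6, Lemma 4.7 and $\Pr[\mathcal E]=1-o(1)$,
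$$\mathbb E\,W(v_t,g_t)\le a\,x(P_{-1})+o(1)\le a\theta^2+o(1).$$

The expectation $\mathbb E\,U(v_0)$ equals $\mathbb E v_0(S)$ under the flat distribution. Since $v_0(S)\le|S|/\ell$, this is $o(1)$ by (4). Summing over $t$, and using $\rho=\theta^2$ and $aT\le2/\theta$, we obtain
$$\mathbb E_{\rm high}\,v_T(S)=\mathbb E\,U(v_T)\le3aT\theta^2+o(1)\le6\theta+o(1).$$
Under $\mathcal D_{\rm high}$ we have $\bar f\le2v_T$. Choosing $\zeta$ small enough completes the proof. ∎

## 5 Lower Bounds for Many Agents

### 5.1 Mechanisms with payments

*Proof of Theorem 1.1.* Choose $\theta\le\alpha/640$ with $1/\theta$ an integer. Take $\zeta,K,T$ from Theorem 4.1, and set
$$M=\Big\lceil\frac4{\theta\zeta}\Big\rceil,\qquad q=\Big\lfloor\Big(\frac n{Mr}\Big)^{3^{-T}}\Big\rfloor,\qquad\ell_0=\Big\lceil\frac{\log Q}{\zeta\log q}\Big\rceil .$$
Let $m'$ be the largest multiple of $K$ that is at most $\min\{\zeta/(4\varepsilon),\,m/M\}$.

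If $c$ is small enough, the hypotheses give $m'\ge K$, $q\ge1/\zeta$, $\log q=\Omega_\alpha(\log(n/r))$ and $1/\zeta\le\ell_0\le r$. Put
$$G=\min\Big\{\Big\lfloor\frac m{Mm'}\Big\rfloor,\Big\lfloor\frac r{\ell_0}\Big\rfloor\Big\}\ge1,\qquad\ell=\lfloor r/G\rfloor\ge\ell_0 .$$
Then $G\ell\le r\le2G\ell$ and $Q\le q^{\zeta\ell}$.

**The instance.** Choose $GM$ disjoint *regions* of the ground set, each of size $\ell q^{3^T}$. They fit by the choice of $q$. Assign $m'$ distinct agents to each region, and give the zero valuation to any agents left over.

Independently, each region $R$ is *high* with probability $1/M$ and *low* otherwise. Its agents receive valuations from $\mathcal D_{\rm high}$ or $\mathcal D_{\rm low}$ accordingly. These valuations are evaluated on $S\cap R$ and divided by $4$.

**The optimum.** Split the regions into $G$ batches of size $M$. Each batch contains a high region with probability at least $1/2$. Spending $\ell$ elements on the first high region of each batch is feasible. By item 2,
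$$\mathbb E f(\mathrm{OPT})\ge\frac{m'}4\cdot\frac G2\cdot\frac18=\frac{m'G}{64}.$$

**The mechanism.** Fix a region $R$. Draw all other valuations with public coins, run the mechanism, return $S\cap R$, and rescale values and payments by $4$. This is a $4\varepsilon$-truthful mechanism of cost at most $Q$ for the $m'$ agents of $R$, and $4\varepsilon m'\le\zeta$.

Since $|S|\le r$,
$$\sum_R\mathbb E\big[|S\cap R|\ \big|\ R\text{ is low}\big]\le2r\le4G\ell .$$
So at most $4G/\zeta\le\theta GM$ regions violate the size hypothesis of item 3. In units of $m'/4$, the expected welfare splits as follows.

- The violating regions, when high, contribute at most $2\theta G$, by item 2.
- The other regions, when high, contribute at most $14\theta G$, by item 3.
- The low regions contribute at most $2\theta r/\ell\le4\theta G$, by item 1.

Thus $\mathbb Ef(S)\le5\theta m'G$. Averaging the assumed guarantee over the instance gives
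$$\kappa\ge\Big(\frac\alpha{64}-5\theta\Big)m'G\ge\frac{\alpha\,m'G}{128}.$$
By the definitions of $m'$ and $G$, we have $m'G=\Omega_\alpha(\min\{m,\ r/(\varepsilon\ell_0)\})$. Since $\ell_0=O_\alpha(\log Q/\log(n/r))$, the theorem follows after decreasing $c$. ∎

### 5.2 Mechanisms without payments

For comparison, we record that without money a much simpler argument gives a tight bound, regardless of cost.

**Proposition 5.1.** *For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds whenever $0<\varepsilon\le c$, $r\le cn$ and $m\ge r\log(n/r)/\varepsilon$. Every $\varepsilon$-truthful mechanism without payments that guarantees $\mathbb Ef(S)\ge\alpha f(\mathrm{OPT})-\kappa$ has $\kappa\ge c\,r\log(n/r)/\varepsilon$.*

*Proof.* Let $M=\lceil16/\alpha\rceil$, $d=\lfloor\log_M(n/r)\rfloor$ and $m'=\lfloor1/(\varepsilon M^2)\rfloor$. Identify part of the ground set with $[r]\times[M]^d$.

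Create a group of $m'$ agents for each $(i,j,k)\in[r]\times[d]\times[M]$. The group is *served* if $S$ contains some $(i,x)$ with $x_j=k$. Its members' value for being served is $1$ with probability $1/M$, and $1/M$ otherwise, independently across groups. Choosing each coordinate separately shows that $\mathbb Ef(\mathrm{OPT})\ge m'rd/2$.

At most $rd$ groups are served. So the probabilities of service, conditional on a low value, sum to at most $2rd$. Switching a group's reports from low to high, one agent at a time, raises its probability of service by at most $m'\varepsilon M\le1/M$. Hence the probabilities of service, conditional on a high value, sum to at most $3rd$.

High groups therefore contribute at most $3m'rd/M$ to the expected welfare, and low groups contribute at most $m'rd/M$. It follows that $\kappa\ge\alpha m'rd/4$. ∎
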